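# Ξ-Variational Inference in Spin Glasses: A Parisi Formula and a Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ξ-variational inference (Ξ-VI) maximizes the evidence lower bound minus $\lambda$ times the total correlation. We determine its limit in even mixed $p$-spin models, including spiked matrix and tensor posteriors, at every temperature and every fixed $\lambda>0$. Every optimizer is a single pure state, at which the objective equals the TAP free energy with its Onsager term divided by $1+\lambda$. The optimal value obeys a Parisi formula whose order parameter may drop once and is then capped at $1/(1+\lambda)$. Without a spike, we also find the exact optimum over sign-symmetric diffusion samplers that are Lipschitz in their noise, however they are trained, and we attain it in polynomial time. For weak spiked tensors of large order, such samplers solve Ξ-VI if and only if $\lambda$ is at least an explicit positive constant.

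## 1 Introduction

Variational inference (VI) approximates a posterior by maximizing the evidence lower bound (ELBO) over a tractable family. Wu and Blei (2026) use a penalty in place of the family. Given a product prior $\pi$ on $D$ variables and a log likelihood $\ell$, their Ξ-VI problem is
$$
C_\lambda=\max_q\Big\{\underbrace{\mathbb E_q\ell-\mathrm{KL}(q\|\pi)}_{\mathrm{ELBO}(q)}-\lambda\,\Xi(q)\Big\},\qquad \Xi(q)=\mathrm{KL}\Big(q\,\Big\|\prod_i q_i\Big).\tag{1.1}
$$
They call $\Xi$ the *expressivity*. Their high-dimensional theory gives conditions under which the optimizer behaves like the exact posterior or like a product measure.

Between these regimes, expressivity is of order $D$ and contributes to the objective at leading order. Wu and Blei raise three directions that lie there: the analogy with spin glass transitions, the use of the Thouless–Anderson–Palmer (TAP) approximation, and the characterization of a statistical–computational gap. We address all three in mixed $p$-spin models.

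First, we prove that Ξ-VI is a damped TAP approximation at every temperature (Theorem 4). The TAP formula is valid only for replica symmetric states. We do not assume replica symmetry, because the penalty forces it on the optimizer. Second, we compute the limit of $C_\lambda/D$ (Theorem 5). Third, we compute the best value available to stable diffusion samplers, and give an algorithm that attains it (Theorem 6). At $\lambda=0$, this is their optimal ELBO.

Section 2 introduces the models and samplers. Section 3 gives two explicit phase transitions, Section 4 states the general theorems, and Section 5 discusses their limits. The algorithm and proofs are in the appendices.

**Related Work.** Naive mean field is accurate under weak interactions (Basak and Mukherjee, 2017). It fails in the scaling studied here, which motivates TAP corrections (Ghorbani et al., 2019; Fan et al., 2021). A damped Onsager term is what the expansion of Plefka (1982) suggests, wherever that expansion is valid. Rigorous TAP representations are due to Chen and Panchenko (2018), Belius and Kistler (2019), Subag (2024), and Chen, Panchenko and Subag (2023). We use the main theorem of the last paper, along with the Parisi formula for general spins (Panchenko, 2005, 2018).

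For optimizing a spin glass, the threshold of Lipschitz algorithms is known (Subag, 2021; El Alaoui et al., 2021; Huang and Sellke, 2025). Theorem 6 is a counterpart for inference, where the algorithm must produce entropy as well as energy. Following the Hessian using uniform control of its spectrum is Subag's idea. Jekel et al. (2025) brought it to the cube through free probability. Our control problem extends that of El Alaoui et al. (2021).

Diffusion samplers for spin glasses have guarantees at high temperature and obstructions from disorder chaos (El Alaoui et al., 2022; Huang et al., 2024). Ghio et al. (2024) predicted where they stop sampling correctly, and Ho (2023) found a threshold for sampling in KL divergence in the continuous random energy model. We know of no earlier formula for their optimal ELBO in $p$-spin models.

## 2 Ξ-variational inference in spin glasses

### 2.1 The model and the objective

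Let $\pi$ be uniform on $\{-1,1\}^D$. For independent standard Gaussian tensors $G^{(p)}$, put
$$
H(x)=\sum_{p=2,4,\dots,P}\frac{\beta_p}{D^{(p-1)/2}}\langle G^{(p)},x^{\otimes p}\rangle,\qquad \xi(t)=\sum_p\beta_p^2t^p\not\equiv0 .
$$
Thus $\mathbb E H(x)H(y)=D\xi(\langle x,y\rangle/D)$. Fix $\theta_0\in\{-1,1\}^D$ and a convex $\psi\in C^1[-1,1]$, and let
$$
\ell(x)=H(x)+D\,\psi(\langle x,\theta_0\rangle/D).
$$
The case $\psi=0$ is the mixed $p$-spin model. The case $\psi=\xi$ is, up to a constant, the log likelihood of the spiked tensors $G^{(p)}+\beta_pD^{-(p-1)/2}\theta_0^{\otimes p}$. Other choices give external fields and misspecified signal strengths.

Throughout, we write
$$
\gamma=\frac1{1+\lambda},\qquad I(a)=\frac{1+a}2\log(1+a)+\frac{1-a}2\log(1-a),
$$
$$
\mathrm{MF}(m)=\ell(m)-\sum_iI(m_i),\qquad \mathrm{Ons}(r)=\frac12\int_r^1(1-t)\xi''(t)\,dt .
$$
The TAP free energy of $m\in[-1,1]^D$ is $\mathrm{MF}(m)+D\,\mathrm{Ons}(|m|^2/D)$. If $q$ has mean $m$, the objective in (1.1) equals
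$$
\mathbb E_q\ell-(1+\lambda)\mathrm{KL}(q\|\pi)+\lambda\sum_iI(m_i).\tag{2.1}
$$

The following property of the penalty holds for any likelihood.

**Proposition 1.** *Let $\lambda>0$, and let $q^*$ maximize (1.1), with mean $m$. For every distribution $q$ and every $y\in\mathbb R^D$,*
$$
\sum_i\mathrm{KL}(q_i\|q_i^*)\le\Big(1+\frac1\lambda\Big)\mathrm{KL}(q\|q^*),\qquad
\log\mathbb E_{q^*}e^{\langle y,\theta-m\rangle}\le\Big(1+\frac1\lambda\Big)\frac{|y|^2}2 .
$$

The first inequality is entropic independence (Anari et al., 2022). The second shows that the overlap of two independent draws concentrates, so $q^*$ is a *pure state*. Selecting a concentrated measure by maximizing an entropy functional is an idea also found in Austin (2018).

### 2.2 Stable diffusion samplers

These likelihoods have dense interactions, so the bounded-treewidth Sinkhorn guarantee of Wu and Blei does not apply. We study the variational family of controlled diffusions (Tzen and Raginsky, 2019; Zhang and Chen, 2022).

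Fix the data. A *diffusion sampler* uses a standard Gaussian seed $Z$ of any dimension, representing the randomness of training, and an independent Brownian motion $B$ in $\mathbb R^D$. It runs
$$
dY_t=u_t\,dt+dB_t,\qquad Y_0=0,\qquad 0\le t\le T,
$$
with a square-integrable drift adapted to $(Z,B)$. It then computes $m_T=m_T(Z,B)\in[-1,1]^D$ and draws $\theta$ from the product law with mean $m_T$. Its variational posterior $q$ is the law of $\theta$ given $Z$. Call the mean of this law $m_0$.

Training uses the path-space bound $\mathrm{KL}(q\|\pi)\le\mathbb E[K\mid Z]$, where
$$
K=\sum_iI(m_{T,i})+\frac12\int_0^T|u_t-\theta|^2dt-\langle\theta,B_T\rangle .
$$
This bound follows from Girsanov's theorem and data processing, with reference law $\theta\sim\pi$, $Y_t=t\theta+B_t$. Substituting it in (2.1) gives the training objective
$$
\mathcal L_\lambda=\mathbb E\Big[\ell(\theta)-(1+\lambda)K+\lambda\sum_iI(m_{0,i})\Big]\le\mathbb E\big[\mathrm{ELBO}(q)-\lambda\Xi(q)\big]\le C_\lambda .
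$$

We call the sampler *$(L,T)$-stable* if $\mathbb E\,m_T=0$ and
$$
|m_T(Z,B)-m_T(Z',B')|\le L\Big(|Z-Z'|+\sup_t|B_t-B'_t|\Big).
$$
The Lipschitz condition holds when the drift and output are Lipschitz functions of the seed and state. Centering holds when they are odd, which respects the sign symmetry of an even likelihood. It prevents an optimizer from being hard-coded, while allowing the seed to break the symmetry. Dependence on the data is otherwise unrestricted.

## 3 Examples

Both examples hold for the spin glass ($\psi=0$) and for the spiked posterior ($\psi=\xi$). Limits are in probability as $D\to\infty$. We write $q^*$ for any maximizer of (1.1) and $m$ for its mean.

### 3.1 $\mathbb Z_2$ synchronization

Let $\xi(t)=\beta^2t^2/2$ with $\beta<1$. No estimator then has nonvanishing correlation with a uniformly drawn signal (Deshpande et al., 2017). Polarized marginals therefore express false confidence.

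**Proposition 2.** *Let $\lambda>0$ and*
$$
\beta_\lambda=\Big(1+\sqrt{\lambda/(1+\lambda)}\Big)^{-1}.
$$
*If $\beta\le\beta_\lambda$, then $|m|^2/D\to0$. If $\beta_\lambda<\beta<1$, there is $c>0$ such that $|m|^2\ge cD$ with probability tending to one.*

The boundary moves from the statistical threshold $1$ to the naive mean-field threshold $1/2$. Every positive penalty creates an interval of false confidence, of width about $\sqrt\lambda$ for small $\lambda$.

### 3.2 Spiked tensors

Let $\xi(t)=\beta^2t^p$, where $p\ge4$ is even and $\beta^2\le3/16$. For a standard Gaussian $z$, define
$$
\Gamma(s)=\mathbb E\tanh^2(s+\sqrt s\,z),\qquad
\lambda_c=\sup_{s\ge0}\sqrt{\xi''(\Gamma(s))\,\Gamma'(s)}-1 .
$$

**Proposition 3.** *For every $\lambda\ge0$,*
$$
\frac{C_\lambda}D\to\frac{\beta^2}{2(1+\lambda)},\qquad
\frac{\mathrm{KL}(q^*\|\mathrm{posterior})}D\to\frac{\beta^2}2\Big(\frac\lambda{1+\lambda}\Big)^2 .
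$$

1. *If $\lambda\ge\lambda_c$, then for each $\varepsilon>0$ a polynomial-time stable sampler has $\mathcal L_\lambda\ge C_\lambda-\varepsilon D$ with probability tending to one.*
2. *If $\lambda<\lambda_c$, there is $c>0$ such that, for all fixed $L,T$, with probability tending to one every $(L,T)$-stable sampler has $\mathcal L_\lambda\le C_\lambda-cD$.*

*Moreover, $(1+\lambda_c)^2\ge\beta^2p/(4\log 2p)$.*

Lowering $\lambda$ improves accuracy continuously. Stable samplers can follow this path down to $\lambda_c$ and no further.

## 4 Asymptotic Theory

### 4.1 The statistical limit

Here $o(D)$ denotes an error that is negligible in probability, uniformly over maximizers.

**Theorem 4 (Damped TAP formula).** *Fix $\xi,\psi$ and $\lambda>0$. Let $q^*$ maximize (1.1), with mean $m$, and let $r=|m|^2/D$. Then*
$$
C_\lambda=\mathrm{MF}(m)+\frac{D\,\mathrm{Ons}(r)}{1+\lambda}+o(D),\qquad
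\Xi(q^*)=\frac{D\,\mathrm{Ons}(r)}{(1+\lambda)^2}+o(D).
$$
*In particular, $\mathrm{ELBO}(q^*)+\lambda^2\Xi(q^*)$ equals the TAP free energy of $m$ up to $o(D)$.*

The choice of $m$ can still exhibit replica symmetry breaking. To describe it, consider the Parisi equation
$$
\partial_t\Phi+\tfrac12\xi''(t)\big(\Phi_{xx}+\zeta(t)\Phi_x^2\big)=0.\tag{4.1}
$$
For $0<r<1$, let $\mathcal Z_r$ consist of the nonnegative step functions that are nondecreasing on each of $[0,r)$ and $[r,1]$, and at most $\gamma$ on $[r,1]$. Given $\zeta\in\mathcal Z_r$ and $\kappa\in\mathbb R$, solve (4.1) backward from $\Phi(1,x)=\gamma^{-1}\log\cosh\gamma x$, with one jump:
$$
\Phi(r-,x)=\max_{|a|\le1}\Big\{ax+\kappa a^2+\lambda I(a)+\inf_y\big[\Phi(r+,y)-ay\big]\Big\}.
$$

**Theorem 5 (Parisi formula).** *For all $\xi,\psi$ and $\lambda>0$, $C_\lambda/D$ converges in probability to*
$$
\mathcal P(\lambda)=\sup_{\substack{0<r<1\\|\rho|\le1}}\ \inf_{\zeta\in\mathcal Z_r,\ \kappa}
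\Big\{\Phi(0,\psi'(\rho))+\psi(\rho)-\rho\psi'(\rho)-\kappa r-\frac12\int_0^1t\,\xi''\zeta\,dt\Big\}.
$$

The function $C_\lambda$ is convex in $\lambda$, with subgradient $-\Xi(q^*)$. Wherever $\mathcal P$ is differentiable, the expressivity and ELBO per coordinate therefore converge to $-\mathcal P'$ and $\mathcal P-\lambda\mathcal P'$.

### 4.2 The computational limit

Consider a scalar martingale $M$ on the time interval $[-1,T]$, with values in $[-1,1]$, such that $dM_t=\sigma_t\,dW_t$ for a bounded $\sigma\ge0$. Negative times represent training, and positive times represent sampling. Put
$$
r_t=\mathbb EM_t^2,\qquad h_t=(1+\lambda)\mathbf 1_{t\ge0},\qquad
w_t=\sqrt{\xi''(r_t)\,\mathbb E\sigma_t^2+h_t^2},
$$
$$
J(M)=\int_{-1}^T\Big[w_t\,\mathbb E\sigma_t-\frac{h_t}2(1-r_t)\Big]dt+\lambda\,\mathbb EI(M_0)-(1+\lambda)\,\mathbb EI(M_T).\tag{4.2}
$$
Let $\mathcal A(\lambda)$ be the supremum of $J(M)$ over $T$ and all such martingales with $M_{-1}=0$.

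**Theorem 6 (Optimal stable sampler).** *Let $\psi=0$, $\lambda\ge0$ and $\varepsilon>0$.*

1. *For all fixed $L,T$, with probability tending to one, every $(L,T)$-stable sampler satisfies $\mathcal L_\lambda/D\le\mathcal A(\lambda)+\varepsilon$.*
2. *There are $L,T$ and parameters of Algorithm 1, independent of $D$, such that with probability tending to one the algorithm is $(L,T)$-stable and satisfies $\mathcal L_\lambda/D\ge\mathcal A(\lambda)-\varepsilon$. It uses $O(1)$ Hessian–vector products, hence $O(D^P)$ arithmetic operations.*

Thus $\mathcal P(\lambda)-\mathcal A(\lambda)$ is the statistical–computational gap of Ξ-VI for this class.

## 5 Discussion

The penalty selects one pure state and lowers the interaction strength within it. This explains both the damping of the Onsager term and the false confidence in Proposition 2.

The barrier in Theorem 6 concerns stable diffusion samplers and their path-space objective. It is not a lower bound against all polynomial-time algorithms. In particular, it does not bound the ELBO of annealed Markov chains, which use a different reference process. Finding their optimal value remains open here, as does extending Theorem 6 to detectable spikes.

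## Appendix A. Implementation and Computational Complexity

We identify vectors with diagonal matrices when convenient and apply scalar functions entrywise. Let $\tau=D^{-1}\operatorname{tr}$, and let $[\,\cdot\,]_R$ denote entrywise projection onto $[-R,R]$.

> **Algorithm 1 (Hessian diffusion).**
>
> **Input:** a volatility $\sigma(t,x)$, a function $\varphi$, a horizon $T$, a step $\delta$, a floor $\eta\in(0,1)$, a depth $n$ and a cutoff $R$.
>
> Set $m=\varphi(Z_0)$, with $Z_0\sim N(0,\mathrm{Id})$ taken from the seed. For $t=-1,-1+\delta,\dots,T-\delta$:
>
> 1. Set $V=\nabla^2H(m)$, $\alpha^2=\xi''(|m|^2/D)$, $\sigma=\sigma(t,m)$, $h=\max(h_t,\eta)$ and $g=\sigma/\sqrt{\alpha^2\tau(\sigma^2)+h^2}$.
> 2. If $t<0$, take a fresh $\Delta\sim N(0,\delta\,\mathrm{Id})$ from the seed. Otherwise set $\Delta=B_{t+\delta}-B_t$ and use the drift $u=m$ on this interval.
> 3. Set $x_{-1}=0$, $x_0=g[\Delta]_R$ and $x_{k+1}=g[Vx_k-\alpha^2\tau(g)x_{k-1}]_R$ for $0\le k<n$.
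> 4. Replace $m$ by $[m+h\sum_{k=0}^nx_k]_1$.
>
> **Output:** a draw from the product law with mean $m$.

Step 3 is an approximate message passing recursion. The total cost is $n(T+1)/\delta$ Hessian–vector products.

## Appendix B. Support Results

Constants $C,c>0$ do not depend on $D$. We use the standard bound (Huang and Sellke, 2025) that, with probability at least $1-e^{-cD}$,
$$
\sup_{m\in[-1,1]^D}\|\nabla^kH(m)\|_{\rm op}\le CD^{1-k/2},\qquad k=0,1,2,3.\tag{B.1}
$$
Let $\nu_m$ be the product law with mean $m$. Then
$$
\sup_m|\mathbb E_{\nu_m}H-H(m)|=o(D).\tag{B.2}
$$
Indeed, the difference involves only tensor entries with a repeated index. It has variance $O(1)$, and its increments have variance at most $C|m-m'|^2/D$. Sudakov–Fernique bounds its expected supremum by $C\sqrt D$.

### B.1 Free energies

Suppose $\zeta$ is a step function and $\Phi(t_1,\cdot)$ is convex and $1$-Lipschitz. The solution of (4.1) has the representation (Auffinger and Chen, 2015)
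$$
\Phi(t_0,x)=\sup_{|v|\le1}\mathbb E\Big[\Phi\Big(t_1,x+\int\xi''\zeta v\,dt+\int\sqrt{\xi''}\,dW\Big)-\frac12\int\xi''\zeta v^2dt\Big].\tag{B.3}
$$
Here $v$ is adapted and the integrals run over $[t_0,t_1]$. For smooth terminal data, an optimal $v$ is the martingale $\Phi_x$ along the controlled path, with volatility $\sqrt{\xi''}\,\Phi_{xx}$.

For $b>0$, let $\Phi^b_\zeta$ have terminal value $b^{-1}\log\cosh bx$ at time $1$. For a law $\mu$ on $[-1,1]$ with second moment $r$, set
$$
\Lambda^b_\zeta(a)=\inf_y\{\Phi^b_\zeta(r,y)-ay\},\qquad
\mathcal T_b(\mu)=\inf_\zeta\Big\{\mu(\Lambda^b_\zeta)-\frac12\int_r^1t\xi''\zeta\,dt\Big\},
$$
where $\zeta:[r,1]\to[0,b]$ ranges over nondecreasing step functions.

Let $\mu_m$ be the empirical law of the coordinates of $m$. Let $\mathcal B_n(m,\delta)$ be the set of $(\theta^1,\dots,\theta^n)$ with
$$
|\langle\theta^i-m,m\rangle|<\delta D,\qquad \big|\langle\theta^i,\theta^j\rangle-|m|^2\big|<\delta D\quad(i\ne j).
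$$
On this set the average $\bar\theta$ satisfies
$$
|\bar\theta-m|^2\le(4/n+3\delta)D.\tag{B.4}
$$

**Theorem 7 (Chen, Panchenko and Subag, 2023, applied to $bH$).** *The functional $\mathcal T_b$ is weakly continuous. For $\varepsilon>0$, all small enough $\delta$, and all large enough $n$ and then $D$, the following holds with probability at least $1-e^{-cD}$. For every $m\in[-1,1]^D$,*
$$
\Big|\frac1{nD}\log\int_{\mathcal B_n(m,\delta)}e^{b\sum_i(H(\theta^i)-H(m))}d\pi^{\otimes n}-b\,\mathcal T_b(\mu_m)\Big|<\varepsilon .
$$

**Lemma 8.** *The deficit $\Delta_b(\mu)=b\,\mathrm{Ons}(r)-\mu(I)/b-\mathcal T_b(\mu)$ is nonnegative and nondecreasing in $b$.*

*Proof.* Choosing $\zeta\equiv b$ gives nonnegativity.

On an interval where $\zeta$ is constant, (4.1) is solved by $\zeta^{-1}\log\mathbb E e^{\zeta\Phi}$ with a Gaussian shift of $x$. The second derivative of this expression is $\langle\Phi_{xx}\rangle+\zeta\operatorname{Var}(\Phi_x)$ under the tilted law. Since $\zeta\le b$, backward induction gives
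$$
0<\Phi_{xx}\le b(1-\Phi_x^2).\tag{B.5}
$$

Let $M$ be a martingale with values in $[-1,1]$, $M_r=a$ and $dM=\sigma\,dW$. Use $v=M$ in (B.3), along with $\Phi^b_\zeta(1,x)\ge xM_1-I(M_1)/b$. We get
$$
\Lambda^b_\zeta(a)\ge\mathbb E\Big[-\frac{I(M_1)}b+\int_r^1\sqrt{\xi''}\,\sigma\,dt+\frac12\int_r^1\xi''\zeta M^2dt\Big].
$$
For $|a|<1$, equality holds for the optimal martingale started where $\Phi_x=a$.

Take $b'>b$ and $\zeta'=\zeta+b'-b$, and let $M$ be optimal for $(b',\zeta')$. By Itô's formula and (B.5),
$$
\mathbb EI(M_1)-I(a)=\frac12\int_r^1\mathbb E\frac{\sigma^2}{1-M^2}\,dt\le\frac{b'^2}2\int_r^1\xi''\,\mathbb E(1-M^2)\,dt .
$$
Using the same $M$ as a competitor for $(b,\zeta)$ gives
$$
\Lambda^{b'}_{\zeta'}(a)+\frac{I(a)}{b'}-\Lambda^b_\zeta(a)-\frac{I(a)}b\le\frac{(b'-b)b'}{2b}\int_r^1\xi''dt .
$$
This extends to $a=\pm1$ by continuity. Hence $\Delta_{b'}\ge\Delta_b-(b'-b)^2\xi'(1)/(2b)$. Subdividing $[b,b']$ removes the quadratic error. ∎

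Let $S_D(r)=\{m\in[-1,1]^D:|m|^2=rD\}$, and let $\mathcal M_r$ be the laws on $[-1,1]$ with second moment $r$. Changing all $m_i^2$ in the same direction moves any point of $S_D(r)$ to $S_D(r')$ by a distance at most $\sqrt{D|r-r'|}$. By (B.1), the maxima below are therefore equicontinuous in $r$.

**Lemma 9.** *For $0<r<1$, there is a concave, upper semicontinuous $\mathcal G$ on $\mathcal M_r$ such that, for every continuous $F$,*
$$
\max_{m\in S_D(r)}\{H(m)/D+F(\mu_m)\}\to\max_{\mathcal M_r}(\mathcal G+F).
$$
*If $F(\mu)=\mu(g)$ with $g$ continuous, the limit equals*
$$
\inf_{\zeta,\kappa}\Big\{\Psi(0,0)-\kappa r-\frac12\int_0^rt\xi''\zeta\,dt\Big\}.\tag{B.6}
$$
*Here $\zeta\ge0$ is a nondecreasing step function, and $\Psi$ solves (4.1) from $\Psi(r,x)=\max_{|a|\le1}\{ax+\kappa a^2+g(a)\}$.*

*Proof.* Let $\mathcal G_D(\mu,\varepsilon)$ be the expected maximum of $H$ over $m\in S_D(r)$ with $W_1(\mu_m,\mu)<\varepsilon$. As in Guerra and Toninelli (2002), convexity of $\xi$ and Slepian's inequality give
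$$
\mathcal G_{D+D'}\Big(\frac{D\mu+D'\mu'}{D+D'},\varepsilon\Big)\ge\mathcal G_D(\mu,\varepsilon)+\mathcal G_{D'}(\mu',\varepsilon).
$$
Thus $\mathcal G(\mu)=\lim_{\varepsilon\downarrow0}\lim_D\mathcal G_D(\mu,\varepsilon)/D$ exists and has the stated properties. A finite cover of $\mathcal M_r$ and Gaussian concentration prove the first claim.

Let $\mathsf u$ be uniform on $[-1,1]$. Panchenko (2005, 2018) shows that
$$
\lim_{\varepsilon\downarrow0}\lim_D\frac1{bD}\,\mathbb E\log\int_{||m|^2/D-r|<\varepsilon}e^{b(H(m)+\sum_ig(m_i))}d\mathsf u^{\otimes D}\tag{B.7}
$$
equals (B.6) with the restriction $\zeta\le b$ and the terminal value
$$
\Psi^b(r,x)=b^{-1}\log\int e^{b(ax+\kappa a^2+g(a))}\,\mathsf u(da).
$$

As $b\to\infty$, (B.7) tends to the limiting maximum. The upper bound is immediate. For the lower bound, integrate over the box $(1-s)m+s[-1,1]^D$, where $m$ is optimal in $S_D(r')$ and $(1-s)^2r'+s^2/3=r$. Almost all of this box satisfies the constraint in (B.7). Let $b\to\infty$ and then $s\to0$.

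It remains to compare the two infima. Integrating over an interval of length $b^{-2}$ containing the maximizing $a$ gives
$$
0\le\Psi(r,x)-\Psi^b(r,x)\le b^{-2}(|x|+2|\kappa|)+o_b(1).
$$
For $\zeta\le b$, (B.3) then bounds the difference at $(0,0)$ by $2|\kappa|b^{-2}+o_b(1)$. Since $\Psi(0,0)\ge\max(\kappa,0)-\sup|g|$, only $|\kappa|=O_r(b)$ can be nearly optimal. The infima therefore converge to (B.6). ∎

### B.2 The Hessian

Let $\mathcal D$ be the diagonal matrices with inner product $\tau(dd')$. On the Fock space $\bigoplus_{k\ge1}\mathcal D^{\otimes k}$, let diagonal matrices act on the first factor. Put $\Omega=\mathrm{Id}\in\mathcal D$ and $\mathsf cx=\mathrm{Id}\otimes x$. Then
$$
\mathsf c^*d\,\mathsf c=\tau(d),\qquad \mathsf c^*d\,\Omega=0.\tag{B.8}
$$
This is the standard model in which $\mathsf c+\mathsf c^*$ is semicircular and free from $\mathcal D$. Write $V=\nabla^2H(m)$ and $\alpha=\xi''(|m|^2/D)^{1/2}$.

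**Lemma 10.** *For each noncommutative polynomial $\mathsf p$,*
$$
\tau\,\mathsf p(V,d_1,\dots,d_k)=\big\langle\Omega,\mathsf p(\alpha(\mathsf c+\mathsf c^*),d_1,\dots,d_k)\Omega\big\rangle+o(1),
$$
*uniformly over $m\in[-1,1]^D$ and diagonal matrices of bounded norm.*

*Proof.* For fixed $m$, differentiating the covariance shows that $V$ restricted to $m^\perp$ is a GOE matrix with off-diagonal variance $\alpha^2/D$. Voiculescu's asymptotic freeness theorem (Anderson et al., 2010, Section 5.4) gives the claim along every deterministic sequence of $m,d_1,\dots,d_k$.

On the event (B.1), the normalized trace is $O(1/D)$-Lipschitz in the Gaussian entries. A Lipschitz extension deviates from its mean by $\varepsilon$ with probability at most $2e^{-c\varepsilon^2D^2}$. Take a union bound over an entrywise net of $(m,d_1,\dots,d_k)$ of size $e^{O(D)}$. Then use (B.1) to pass from the net to all points. ∎

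**Lemma 11.** *Fix $L$ and $h\ge0$. Let $A$ be a matrix with $\|A\|_{\rm op}\le L$ and row norms $\sigma_i$, and let $g$ be diagonal with entries in $[1/L,L]$. Uniformly in $m,A,g$,*
$$
\tfrac12\tau(A^\top VA)+h\tau(A)\le\tfrac12\tau(\sigma^2/g)+\tfrac12\tau(g)\big(\alpha^2\tau(\sigma^2)+h^2\big)+o(1).
$$

*Proof.* Put $Q=g^{-1}+\alpha^2\tau(g)-V$. We must bound $h\tau(A)-\frac12\tau(A^\top QA)$ by $h^2\tau(g)/2+o(1)$. In an eigenbasis of $Q$, this expression is at most $\tau f(Q)$, where
$$
f(z)=\max_{0\le y\le L}(hy-zy^2/2).
$$
Let $\mathsf Q$ be $Q$ with $V$ replaced by $\alpha(\mathsf c+\mathsf c^*)$. Lemma 10 and polynomial approximation give $\tau f(Q)=\langle\Omega,f(\mathsf Q)\Omega\rangle+o(1)$.

Let $y(z)$ be a measurable maximizer in $f$, and put $x=y(\mathsf Q)\Omega$ and $v=\alpha\mathsf cx+h\Omega$. Then
$$
\langle\Omega,f(\mathsf Q)\Omega\rangle=\langle x,v\rangle-\tfrac12\langle x,g^{-1}x\rangle-\tfrac12\alpha^2\tau(g)\|x\|^2 .
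$$
The first two terms sum to at most $\frac12\langle v,gv\rangle$. By (B.8), this equals $\frac12\tau(g)(\alpha^2\|x\|^2+h^2)$. ∎

### B.3 Scalar martingales

We use the superposition principle (Figalli, 2008). If a weakly continuous flow of probability laws solves $\partial_t\mu=\frac12\partial_{xx}(\sigma^2\mu)$ with $\sigma(t,x)$ bounded and measurable, it is the marginal flow of a weak solution of $dM=\sigma(t,M)\,dW$.

**Lemma 12.** *For each $\varepsilon>0$, some diffusion $dM=\sigma(t,M)\,dW$ has $J(M)\ge\mathcal A(\lambda)-\varepsilon$ and $\mathbb EM_{-1}^2\le\varepsilon$, with the following properties. The function $\sigma\ge0$ is even and Lipschitz in $x$, vanishes for $|x|\ge1$, and is constant in $t$ on the cells of a dyadic grid. Also $M_{-1}=\varphi(z)$, with $z$ standard Gaussian and $\varphi:\mathbb R\to[-1,1]$ odd and Lipschitz.*

*Proof.* The supremum $\mathcal A(\lambda)$ is finite by (D.3) below. Take a nearly optimal martingale with dyadic $T$, and multiply it by an independent sign. Let $\mu_t$ be its law and $\nu_t(dx)=\mathbb E[\sigma_t^2;M_t\in dx]$.

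Let $\mathsf K$ be the kernel $x\mapsto(1-2s)x+sU$, where $U$ has an even smooth density supported in $[-1,1]$. Put
$$
\mu'_t=(1-s)\mu_t\mathsf K+s\,\mathsf u,\qquad
\nu_t'=(1-s)(1-2s)^2\nu_t\mathsf K,\qquad \sigma'=\sqrt{\nu'/\mu'} .
$$
Then $\partial_t\mu'=\frac12\partial_{xx}\nu'$. The ratio $\nu'/\mu'$ is nonnegative, is supported inside $(-1,1)$, and has a uniformly bounded second derivative. So $\sigma'$ is uniformly Lipschitz. By superposition and pathwise uniqueness, the diffusion with coefficient $\sigma'$ started from $\mu'_{-1}$ has marginals $\mu'_t$.

Cauchy–Schwarz gives $\mathbb E\sigma'_t=\int\sqrt{\mu_t'\nu_t'}\ge(1-s)(1-2s)\mathbb E\sigma_t$. All other quantities in (4.2) converge as $s\to0$. The initial law has variance $O(s)$ and density bounded below, so its Gaussian quantile map is Lipschitz.

Finally, average $\sigma'$ over fine dyadic time intervals. The averages converge in $L^2(dt;C[-1,1])$, and Gronwall's inequality gives convergence of $J$. ∎

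## Appendix C. Proofs of Sections 2 and 4

**Proof of Proposition 1.** Put $F(q)=\mathrm{ELBO}(q)-\lambda\mathrm{KL}(q\|\nu_m)$. For $q\ll\nu_m$, the objective in (1.1) is
$$
F(q)+\lambda\sum_i\mathrm{KL}(q_i\|q^*_i).
$$
Thus $q^*$ also maximizes $F$. The Gibbs variational principle gives $F(q)=F(q^*)-(1+\lambda)\mathrm{KL}(q\|q^*)$. Optimality of $q^*$ in (1.1) is now the first inequality, which is trivial if $q\not\ll\nu_m$.

By Pinsker's inequality, its left side is at least $|\mathbb E_q\theta-m|^2/2$. Substitute this bound in
$$
\log\mathbb E_{q^*}e^{\langle y,\theta-m\rangle}=\max_q\{\langle y,\mathbb E_q\theta-m\rangle-\mathrm{KL}(q\|q^*)\}
$$
to obtain the second inequality. ∎

**Proof of Theorem 4.**

*Step 1: reduction to the mean.* Proposition 1 gives $\operatorname{Cov}(q^*)\preceq(1+1/\lambda)\mathrm{Id}$. By Chebyshev's inequality, $(q^*)^{\otimes n}$ gives $\mathcal B_n(m,D^{-1/4})$ probability $1-o(1)$ for fixed $n$. Condition on this set, and apply the Gibbs variational principle and Theorem 7. For each fixed $b>0$,
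$$
\mathbb E_{q^*}H-H(m)-b^{-1}\mathrm{KL}(q^*\|\pi)\le D\,\mathcal T_b(\mu_m)+o(D).\tag{C.1}
$$
Define
$$
U(x)=\ell(x)+D\,\mathcal T_\gamma(\mu_x)+\lambda\sum_iI(x_i).
$$
The overlap with $\theta_0$ also concentrates under $q^*$. So (2.1) and (C.1) give $C_\lambda\le U(m)+o(D)$.

Conversely, fix $s>0$ and take $x\in[-1+s,1-s]^D$. Since $\Xi(q)\le\mathrm{KL}(q\|\nu_x)$,
$$
C_\lambda\ge\gamma^{-1}\log\int e^{\gamma\ell}(\nu_x/\pi)^{1-\gamma}d\pi .
$$
Raise the integral to the power $n$ and restrict it to $\mathcal B_n(x,\delta)$. The function $\log(\nu_x/\pi)$ is affine with bounded coefficients, and its value at $x$ is $\sum_iI(x_i)$. Convexity of $\psi$, (B.4) and Theorem 7 give $C_\lambda\ge U(x)-o(D)$, uniformly in $x$. Continuity lets us send $s\to0$. Therefore
$$
C_\lambda=\max_xU(x)+o(D)=U(m)+o(D),\tag{C.2}
$$
and (C.1) is an equality up to $o(D)$ at $b=\gamma$.

*Step 2: the deficit vanishes.* We perturb $q^*$ by an independent copy $H'$ of $H$. Condition on $H$, and put
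$$
X(\theta)=H'(\theta)-H'(m)-\langle\nabla H'(m),\theta-m\rangle .
$$
For two configurations $\theta,\theta'$, let
$$
u=\frac{\langle\theta-m,\theta'-m\rangle}D,\qquad v=\frac{\langle\theta-m,m\rangle}D,\qquad v'=\frac{\langle\theta'-m,m\rangle}D.
$$
Taylor's formula gives
$$
\frac{\mathbb EX(\theta)X(\theta')}D=\int_0^1\!\!\int_0^1(1-s)(1-s')\,\partial_s^2\partial_{s'}^2\,\xi(r+sv+s'v'+ss'u)\,ds\,ds'.
$$
This is at most $C(u^2+v^2+v'^2)$ in absolute value. For $\theta=\theta'$, it equals $2\,\mathrm{Ons}(r)+O(|v|)$.

Let $f=\gamma(H-H(m))-\log(q^*/\pi)$. Under $q^*$, its variance is $O(D^2)$, and its mean is $D\gamma\mathcal T_\gamma(\mu_m)+o(D)$ by Step 1. Fix $\varepsilon>0$. Let $E$ be the part of $\mathcal B_n(m,D^{-1/4})$ where $n^{-1}\sum_if(\theta^i)\ge\mathbb E_{q^*}f-\varepsilon D$. For large $n$ and then large $D$, it has $(q^*)^{\otimes n}$-probability at least $1/2$.

On $E$, the Gaussian variable $S=\sum_iX(\theta^i)$ has variance $2nD\,\mathrm{Ons}(r)+o(D)$. For a small $\omega>0$, put
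$$
\mathcal Y=\int_E e^{\omega S-\omega^2\operatorname{Var}(S)/2}\,d(q^*)^{\otimes n}.
$$
Then $\mathbb E\mathcal Y\ge1/2$, and
$$
\mathbb E\mathcal Y^2\le e^{o(D)}\iint_{E\times E}\exp\Big(C\omega^2\sum_j|\Theta^\top(\theta'^j-m)|^2\Big)\,d(q^*)^{\otimes2n},
$$
where $\Theta$ has columns $(\theta^i-m)/\sqrt D$. On $E$ we have $\Theta^\top\Theta\preceq5\,\mathrm{Id}$ for large $D$.

Linearize each square with a Gaussian vector and apply Proposition 1. Each integral over $\theta'^j$ is at most $(1-10C\omega^2(1+1/\lambda))^{-n/2}$. Hence $\mathbb E\mathcal Y^2\le e^{o(D)}$ for some $\omega>0$ that depends only on $\xi$ and $\lambda$. By Paley–Zygmund, $\mathcal Y\ge1/4$ with conditional probability at least $e^{-o(D)}$.

Put $b'=\sqrt{\gamma^2+\omega^2}$. The Hamiltonian $\gamma H+\omega H'$ has the law of $b'H$. The conclusion of Theorem 7 for it, and (B.1) for $H'$, fail with exponentially small probability. By Markov's inequality, with high probability over $H$ both are compatible with $\mathcal Y\ge1/4$.

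For such an $H'$, restrict the integral in Theorem 7 to $E$. By (B.4), the linear term omitted from $X$ is small, and we obtain
$$
b'\mathcal T_{b'}(\mu_m)\ge\gamma\mathcal T_\gamma(\mu_m)+\omega^2\mathrm{Ons}(r)-2\varepsilon-Cn^{-1/2}-o(1).
$$
Since $\varepsilon$ and $n^{-1}$ are arbitrarily small, this says $b'\Delta_{b'}(\mu_m)\le\gamma\Delta_\gamma(\mu_m)+o(1)$. Lemma 8 gives $\Delta_{b'}\ge\Delta_\gamma\ge0$, and $b'>\gamma$ is fixed. Thus $\Delta_\gamma(\mu_m)=o(1)$, and (C.2) becomes the first identity.

*Step 3: expressivity.* Let $e=(\mathbb E_{q^*}H-H(m))/D$. By (C.1) and Lemma 8,
$$
be-\Xi(q^*)/D\le b^2\,\mathrm{Ons}(r)+o(1)
$$
for each $b>0$, with equality at $b=\gamma$. Taking $b$ arbitrarily close to $\gamma$ on both sides gives $e=2\gamma\,\mathrm{Ons}(r)+o(1)$. Hence $\Xi(q^*)/D=\gamma^2\mathrm{Ons}(r)+o(1)$. The last claim follows from $\gamma+(\lambda+\lambda^2)\gamma^2=1$. ∎

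**Proof of Theorem 5.** By symmetry, take $\theta_0=(1,\dots,1)$. In (C.2), write
$$
\psi(y)=\max_{|\rho|\le1}\{\psi(\rho)+\psi'(\rho)(y-\rho)\}.
$$
By equicontinuity, we may fix $\rho$ and $r\in(0,1)$, take the limit, and then take the supremum. Apart from the constant $\psi(\rho)-\rho\psi'(\rho)$, Lemma 9 gives the limit
$$
\max_{\mu\in\mathcal M_r}\ \inf_{\zeta|_{[r,1]}}\Big\{\mathcal G(\mu)+\mu(g_\zeta)-\frac12\int_r^1t\xi''\zeta\,dt\Big\},\qquad g_\zeta(a)=\Lambda^\gamma_\zeta(a)+\lambda I(a)+\psi'(\rho)a .
$$

By (B.3), $\Phi^\gamma_\zeta(r,y)$ is jointly convex in $(\zeta,y)$, so $g_\zeta$ is convex in $\zeta$. The bracket is concave and upper semicontinuous in $\mu$, and $\mathcal M_r$ is compact and convex. Ky Fan's minimax theorem exchanges the maximum and the infimum. Apply (B.6) with $g=g_\zeta$. Its terminal condition is the jump at $r$, shifted by $\psi'(\rho)$. ∎

**Proof of Theorem 6, part 1.** Choose events of probability tending to one on which (B.1) holds and the errors in (B.2) and Lemma 10 have deterministic bounds. Take any sequence of realizations in these events, and any sequence of $(L,T)$-stable samplers. It suffices to show $\limsup\mathcal L_\lambda/D\le\mathcal A(\lambda)$.

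*Step 1: the martingale of means.* Realize $Z$ as the endpoint of a Brownian motion on $[-1,0]$. Let $m_t$ be the conditional mean of $m_T$ given the noise up to time $t$, so that $m_{-1}=0$. By the Clark–Ocone formula and stability, its volatility matrix $A_t$ has operator norm at most $L$. For $t<0$ we replace $A_t$ by $(A_tA_t^\top)^{1/2}$, which has the same covariance.

Itô's formula and (B.2) give
$$
\mathbb EH(\theta)=\frac12\int_{-1}^T\mathbb E\operatorname{tr}\big(A_t^\top\nabla^2H(m_t)A_t\big)dt+o(D).
$$
Moreover, $\mathbb E\langle\theta,B_T\rangle=\int_0^T\mathbb E\operatorname{tr}A_t\,dt$ and $\mathbb E|u_t-\theta|^2\ge D-\mathbb E|m_t|^2$. Writing $\mu^D_t=\mathbb E\mu_{m_t}$, we obtain
$$
\begin{aligned}
\frac{\mathcal L_\lambda}D\le{}&\int_{-1}^T\mathbb E\Big[\frac12\tau\big(A_t^\top\nabla^2H(m_t)A_t\big)+h_t\tau(A_t)-\frac{h_t}2\big(1-\tau(m_t^2)\big)\Big]dt\\
&+\lambda\mu_0^D(I)-(1+\lambda)\mu^D_T(I)+o(1).
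\end{aligned}\tag{C.3}
$$

*Step 2: the scalar limit.* Let $\sigma_{t,i}\le L$ be the row norms of $A_t$, and put $\nu^D_t=D^{-1}\sum_i\mathbb E[\sigma_{t,i}^2\delta_{m_{t,i}}]$. Then $\partial_t\mu^D=\frac12\partial_{xx}\nu^D$ and $\nu^D_t\le L^2\mu_t^D$.

Along a subsequence attaining the limit superior, $\mu^D_t\to\mu_t$ weakly and uniformly in $t$, and $\nu^D_t\,dt\to\sigma(t,\cdot)^2\mu_t\,dt$ with $0\le\sigma\le L$. Superposition gives an admissible martingale $M$ with these marginals and this volatility.

*Step 3: the energy bound.* Let $g(t,x)$ be positive and Lipschitz. By stability and the Gaussian Poincaré inequality, $\tau(g(t,m_t))$ and $\tau(m_t^2)$ have variance $O(1/D)$. Apply Lemma 11 with $g=g(t,m_t)$. In the limit, the first two terms of (C.3) contribute at most
$$
\frac12\int_{-1}^T\big[\mu_t(\sigma^2/g)+\mu_t(g)\,w_t^2\big]dt .
$$
Let $g$ converge $\mu_t\,dt$-almost everywhere to $(\sigma+s)/(w_t+s)$, with fixed positive upper and lower bounds. Then let $s\to0$. The bound is at most $\int w_t\mu_t(\sigma)\,dt$ in the limit. Thus $\limsup\mathcal L_\lambda/D\le J(M)\le\mathcal A(\lambda)$. ∎

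**Proof of Theorem 6, part 2.** Take $\sigma,\varphi,T$ from Lemma 12. We choose $\eta$ small, then $\delta$ small and dyadic, then $n$ large, then $R$ large, and finally let $D\to\infty$.

*Step 1: stability.* All $x_k$ have bounded entries. By (B.1), $\|\nabla^2H(m)-\nabla^2H(m')\|_{\rm op}\le C|m-m'|/\sqrt D$. The scalar coefficients obey the same bound. Each operation of the algorithm is therefore Lipschitz, with a constant independent of $D$. Since $H$ and $\sigma$ are even, the final mean is odd in $(Z,B)$. The sampler is stable.

*Step 2: one update.* Fix the current $m$ and let $w^2=\alpha^2\tau(\sigma^2)+h^2$, so $g=\sigma/w$. In Fock space, put
$$
y_k=(\alpha g\mathsf c)^kg\Omega,\qquad y=h\sum_{k\ge0}y_k .
$$
The series converges uniformly in $m$, since $\|\alpha g\mathsf c\|^2=\alpha^2\tau(g^2)=1-h^2/w^2$. Its terms are orthogonal, which gives $\|y\|^2=\tau(\sigma^2)$. Also $y=g(\alpha\mathsf cy+h\Omega)$. By (B.8), for every diagonal $d$,
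$$
\langle y,dy\rangle=\tau(d\sigma^2),\qquad \alpha\langle y,\mathsf cy\rangle+h\langle y,\Omega\rangle=w\,\tau(\sigma).
$$
Relation (B.8) also gives, with $y_{-1}=0$,
$$
y_{k+1}=g\big(\alpha(\mathsf c+\mathsf c^*)y_k-\alpha^2\tau(g)y_{k-1}\big).
$$
This is the recursion of Algorithm 1 without cutoffs.

Write the increment without cutoffs as $A\Delta$, and let $A_i$ be the rows of $A$. Lemma 10 gives, uniformly in $m$,
$$
\frac1D\sum_i\big||A_i|^2-\sigma_i^2\big|\le e_n+o(1),\qquad
\Big|\tfrac12\tau(A^\top VA)+h\tau(A)-w\,\tau(\sigma)\Big|\le e_n+o(1),\tag{C.4}
$$
where $e_n\to0$ as $n\to\infty$. The first bound uses $d_i=\operatorname{sign}(|A_i|^2-\sigma_i^2)$, which is allowed because Lemma 10 is uniform in $d$.

Given $m$, all vectors without cutoffs are Gaussian with covariance at most $C_n\mathrm{Id}$. The normalized mean-square effect of the cutoffs therefore vanishes as $R\to\infty$.

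Write $(A\Delta)_i=|A_i|z_i$, where $z_i\sim N(0,\delta)$ given the past. Since $\sigma_i\le C(1-|m_i|)$, the point $m_i+\sigma_iz_i$ has mean-square distance $O(e^{-c/\delta})$ from $[-1,1]$. With (C.4), this controls the final projection. Our order of parameters thus ensures
$$
m^{\rm new}=m+A\Delta+\mathrm{err},\qquad \mathbb E|\mathrm{err}|^2\le\delta^4D.\tag{C.5}
$$

*Step 3: the empirical law.* For each $i$, the successive $z_i$ are independent $N(0,\delta)$ variables. Couple coordinate $i$ to the Euler scheme for $dM=\sigma(t,M)\,dW$ that they drive. By (C.4), (C.5) and Gronwall's inequality, the expected empirical law of $m$ at time $t$ approaches the law of $M_t$. By Step 1 and the Poincaré inequality, empirical averages of Lipschitz functions concentrate. Hence $\tau(m^2)$, $\tau(\sigma)$ and $\tau(\sigma^2)$ approach $r_t$, $\mathbb E\sigma_t$ and $\mathbb E\sigma_t^2$.

*Step 4: the objective.* Taylor's formula, (B.1) and (C.5) give
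$$
D^{-1}\,\mathbb E[H(m^{\rm new})-H(m)]=\tfrac\delta2\,\mathbb E\,\tau(A^\top VA)+O(\delta^{3/2}).
$$
The remainder does not depend on $n$, because Gaussian moments of $|A\Delta|$ are controlled by $\tau(A^\top A)\le C$. The initial energy is at least $-C\sqrt\varepsilon D$ in expectation.

By (C.5), the iterates differ from a martingale by $O(\delta\sqrt D)$ in $L^2$. Consequently,
$$
\frac{\mathbb E\langle\theta,B_T\rangle}D=\delta\sum_{t\ge0}\mathbb E\,\tau(A)+O(\delta),\qquad
\frac{\mathbb E|u_t-\theta|^2}D=1-\mathbb E\,\tau(m^2)+O(\delta).
$$
For the same reason, $\mathbb E[\theta\mid Z]$ is within $O(\delta\sqrt D)$ in $L^2$ of the iterate at time $0$.

Sum over the steps, using (C.4) and Step 3. Replacing $h$ by $h_t$ costs $O(\eta)$, and the remaining sums converge to (4.2). We obtain $\mathcal L_\lambda/D\ge\mathcal A(\lambda)-C\sqrt\varepsilon$. Since $\varepsilon$ is arbitrary, the result follows. ∎

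## Appendix D. Proofs of Section 3

In both examples $\xi(1)<1/2$. For $0<b\le1$, the partition function $\int e^{bH}d\pi$, divided by its mean, has second moment
$$
\mathbb E_{\pi\otimes\pi}\,e^{b^2D\xi(\langle\theta,\theta'\rangle/D)}\le(1-2\xi(1))^{-1/2}.
$$
At $b=1$, this makes the spiked data contiguous to the null data. It therefore suffices to treat $\psi=0$. Paley–Zygmund and Gaussian concentration also give $D^{-1}\log\int e^{bH}d\pi\to b^2\mathrm{Ons}(0)$. Since $\Xi(q)\le\mathrm{KL}(q\|\pi)$, we have
$$
C_\lambda/D\ge\gamma\,\mathrm{Ons}(0)-o(1).\tag{D.1}
$$

*A criterion for vanishing means.* Put $N(r)=\mathrm{Ons}(0)-\mathrm{Ons}(r)=\frac12(\xi(r)+(1-r)\xi'(r))$, and suppose that
$$
(1+\sqrt{1-\gamma})^2N(r)\le r/2\quad\text{on }[0,1].\tag{D.2}
$$
The function $r\mapsto I(\sqrt r)$ is convex and exceeds $r/2$ for $r>0$. A law with second moment $r$ therefore has $y=\mu(I)\ge I(\sqrt r)$. Under (D.2), the quantity
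$$
\mathcal E(r,y)=y+\gamma N(r)-2\sqrt{yN(r)}=\big(\sqrt y-\sqrt{N(r)}\big)^2-(1-\gamma)N(r)
$$
is then nonnegative, and is bounded away from zero when $r$ is.

Use $g=-I/b$, $\kappa=0$ and $\zeta\equiv b$ in (B.6). This gives $H(m)/D\le bN(r)+\mu_m(I)/b+o(1)$, uniformly in $m$. Optimizing over a fine grid of $b$ in Theorem 4 gives
$$
C_\lambda/D\le\gamma\,\mathrm{Ons}(0)-\mathcal E(r,\mu_m(I))+o(1).
$$
With (D.1), we conclude for $\lambda>0$ that (D.2) implies $|m|^2/D\to0$ and $\mathcal P(\lambda)=\gamma\,\mathrm{Ons}(0)$.

*An identity for $J$.* This calculation holds for every $\xi$. Itô's formula gives $\frac d{dt}\mathbb EI(M_t)=\frac12\mathbb E[\sigma_t^2/(1-M_t^2)]$, with $0/0=0$. Completing the square in (4.2) yields
$$
J(M)=E_0-\mathbb EI(M_0)+\gamma\big(\mathrm{Ons}(r_0)-\mathrm{Ons}(r_T)\big)-\mathcal R,\tag{D.3}
$$
where
$$
E_0=\int_{-1}^0w_t\,\mathbb E\sigma_t\,dt,\qquad
\mathcal R=\frac1{2\gamma}\int_0^T\mathbb E\frac{\big(\sigma_t-\gamma w_t(1-M_t^2)\big)^2}{1-M_t^2}\,dt .
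$$
Two applications of Cauchy–Schwarz give $E_0\le2\sqrt{N(r_0)\,\mathbb EI(M_0)}$.

We also use the filtering martingale $dF_s=(1-F_s^2)\,dW_s$, $F_0=0$. It is the posterior mean of a fair sign observed at signal-to-noise ratio $s$. Thus $\mathbb EF_s^2=\Gamma(s)$, $0<\Gamma'\le\Gamma'(0)=1$, and $1-\Gamma(s)\le e^{-s/2}$.

**Proof of Proposition 2.** Here $N(r)=\beta^2(r-r^2/2)/2$. If $\beta\le\beta_\lambda$, then (D.2) holds and the first claim follows.

Let $\beta_\lambda<\beta<1$. Take $M_t=F_{s(t)}$, where $s$ rises linearly from $0$ to $s_0$ on $[-1,0]$. For $t\ge0$, define $s$ by
$$
t=s-s_0-\gamma^2\beta^2(\Gamma(s)-\Gamma(s_0)).
$$
Then $\dot s=\gamma^2w_t^2$ is bounded, and $\mathcal R=0$. As $T\to\infty$, (D.3) becomes
$$
\gamma\,\mathrm{Ons}(0)+s_0\Big(\beta-\frac12-\frac{\gamma\beta^2}2\Big)+o(s_0).
$$
The coefficient of $s_0$ is positive. By Theorem 6, $\mathcal P(\lambda)\ge\mathcal A(\lambda)>\gamma\,\mathrm{Ons}(0)$. Theorem 4 and (B.1) give $C_\lambda/D\le\gamma\,\mathrm{Ons}(0)+C|m|/\sqrt D+o(1)$, so $|m|^2/D$ stays away from zero. ∎

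**Proof of Proposition 3.** We have
$$
2N(r)\le\frac p{p-1}\,\beta^2r\,\big(r^{p-1}+(p-1)r^{p-2}(1-r)\big)\le\frac43\beta^2r\le\frac r4.
$$
So (D.2) holds for every $\lambda$. For $\lambda>0$, Theorem 4 gives $\mathrm{ELBO}(q^*)/D\to(2\gamma-\gamma^2)\beta^2/2$. The log evidence per coordinate tends to $\beta^2/2$. This proves the two limits, including at $\lambda=0$.

By Theorem 6, it remains to show that $\mathcal A(\lambda)=\gamma\,\mathrm{Ons}(0)$ exactly when $\lambda\ge\lambda_c$.

*Sufficiency.* Let $\lambda\ge\lambda_c$ and $0<\gamma'<\gamma$. The equation $t=s-\gamma'^2\xi'(\Gamma(s))$ defines a Lipschitz increasing function $s(t)$. Take $M_t=0$ for $t\le0$ and $M_t=F_{s(t)}$ afterward. Then
$$
\big(\gamma w_t-\sqrt{\dot s}\big)^2\le\gamma^2w_t^2-\dot s=(\gamma^2-\gamma'^2)\,\xi''(r_t)\,\dot r_t .
$$
So $\mathcal R\le(\gamma^2-\gamma'^2)\xi'(1)/(2\gamma)$. Let $T\to\infty$ and $\gamma'\to\gamma$ in (D.3).

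*Necessity.* Suppose $J(M)\to\gamma\,\mathrm{Ons}(0)$ along a sequence of admissible martingales. By (D.3) and the bound on $E_0$,
$$
\mathcal E(r_0,\mathbb EI(M_0))+\gamma\,\mathrm{Ons}(r_T)+\mathcal R\to0 .
$$
Hence $r_0\to0$, $r_T\to1$ and $\mathcal R\to0$. Put
$$
s(t)=\int_0^t\gamma^2w_{t'}^2\,dt'=t+\gamma^2\big(\xi'(r_t)-\xi'(r_0)\big).
$$
Fix $v\in(0,1)$, and let $t_v$ be the first time that $r_t=v$. On $[0,t_v]$,
$$
\gamma^2w_t^2(1-v)^2\le2\dot r_t+2\,\mathbb E\big(\sigma_t-\gamma w_t(1-M_t^2)\big)^2.
$$
Thus $s(t_v)$ is bounded along the sequence.

Let $d\tilde M=\gamma w_t(1-\tilde M^2)\,dW$ with $\tilde M_0=0$, so that $\mathbb E\tilde M_t^2=\Gamma(s(t))$. Gronwall's inequality gives
$$
\mathbb E(M_{t_v}-\tilde M_{t_v})^2\le(r_0+4\gamma\mathcal R)\,e^{8s(t_v)}\to0 .
$$
Therefore $\Gamma(s(t_v))\to v$, and $t_v\to\Gamma^{-1}(v)-\gamma^2\xi'(v)$. The hitting times increase with $v$, so their limit is nondecreasing. Differentiating gives $\gamma^2\xi''(\Gamma(s))\Gamma'(s)\le1$ for all $s$, which is $\lambda\ge\lambda_c$.

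Finally, integrating the definition of $\lambda_c$ gives $\xi'(\Gamma(s))\le(1+\lambda_c)^2s$. At $s=2\log2p$ we have $\Gamma(s)^{p-1}\ge1/2$, which gives the stated lower bound. ∎
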